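\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib}

\newcommand{\de}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rpp}{\mathbb{R}^2_{++}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bs}{\bar{s}}
\newcommand{\step}[1]{\smallskip\noindent\underline{\emph{#1}}.}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Stochastic Internal Habit Formation:\\ Optimal Regularity and the Limits of Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the stochastic growth model with multiplicative internal habits of \cite{ABG}, risk aversion exceeds one and consumption is at most $R$ times capital. The value function $V$ is known to be a classical solution of the HJB equation, and a verification theorem is available. We determine how far these two results can be improved, under the parameter assumption of that paper. First, $V$ is always locally $C^{3,1}$, and there is a finite threshold $R^*$ such that $V$ is real analytic if $R\ge R^*$ and is not $C^4$ if $R<R^*$. The threshold is explicit when risk aversion is at least two. Second, among the growth classes of the verification theorem that contain $V$, we find exactly those in which $V$ is the only nonpositive classical solution. Each of the others contains a continuum of negative solutions with suboptimal feedbacks. Finally, for large $R$ we construct a positive solution that satisfies both the growth and the transversality conditions, but whose feedback has utility $-\infty$.
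\end{abstract}

\noindent\textbf{Keywords:} Habit formation; Stochastic control; Hamilton--Jacobi--Bellman equation; Optimal regularity; Free boundary; Transversality condition.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 49L12; 49N60; 93E20; 91B62.

\section{Introduction}

In the growth model of \cite{COW97,COW00}, utility depends on consumption divided by a power of the habit stock. The objective is not concave, and \cite{BG} used dynamic programming to prove that the candidate solution is optimal. \cite{ABG} added independent noises to the capital $k$ and the habit $h$, together with a cap $c\le Rk$ on consumption. For risk aversion $\sigma>1$ and a sufficiently large discount rate, they show that the value function $V$ is a classical solution of the HJB equation, locally of class $C^{2+\alpha}$. They also prove a verification theorem for solutions that have polynomial growth and satisfy a transversality condition, and they obtain a unique optimal feedback. To our knowledge, these are the strongest regularity and verification results in the literature for this capped model.

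Both topics have been studied in simpler settings. \cite{XY} consider Merton's problem with an affine cap on consumption and investigate the second order smoothness of its value function. For a proportional cap they find that the cap binds in all states or in none, so the value function is a power of wealth and no regularity is lost. With habits, as we shall see, a proportional cap can create a free boundary. Concerning verification, \cite{Hos} gives a deterministic growth model whose HJB equation has infinitely many solutions, and \cite{HHJ} observe that transversality fails in Merton's problem with $\sigma>1$ when consumption is too fast. Neither work identifies critical growth exponents for an equation with habits.

In this paper we keep the model and the standing assumption of \cite{ABG}, and prove the following.
\begin{itemize}
\item[(i)] $V$ is locally $C^{3,1}$. There is a finite $R^*$ such that $V$ is real analytic for $R\ge R^*$, whereas for $R<R^*$ a fourth derivative of $V$ jumps across a ray. The threshold is at least an explicit Merton-type consumption rate $\kappa$, and it equals $\kappa$ if $\sigma\ge2$ (Theorem \ref{thm:reg}).
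\item[(ii)] Take $p,q>0$ such that $V$ satisfies the growth condition $|v|\le C(1+k^p+h^p+k^{-q}+h^{-q})$ of the verification theorem. Then $V$ is the only nonpositive classical solution with this growth if and only if $p<p^*$ and $q<q^*$, where $p^*$ and $q^*$ are roots of explicit quadratics. Otherwise there is a continuum of solutions below $V$, and their feedbacks are optimal at no initial state (Theorem \ref{thm:class}). For some admissible parameters this happens in every such class (Remark \ref{rem:example}).
\item[(iii)] For large $R$, growth and transversality together do not characterize $V$. There is a solution with $0<v\le|V|$ whose feedback has utility $-\infty$ (Theorem \ref{thm:positive}).
\end{itemize}
The delicate point in (i) is to exclude, for all admissible parameters, that the desired consumption rate crosses the cap only with zero slope. We rewrite the HJB equation as a first order system, as \cite{AYY} do for the dual equation of a portfolio problem with habits, and we use two algebraic properties of this system. The proof of (ii) rests on the classical methods of Lyapunov functions and of sub- and supersolutions, with barriers that reach the critical exponents.

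The rest of the article proceeds as follows. Section \ref{sec:model} recalls the model. Section \ref{sec:hjb} presents the HJB equation, the results that we take from \cite{ABG}, and the critical exponents. Section \ref{sec:V} contains estimates on $V$ and a comparison result. We prove (i) in Section \ref{sec:reg}, and (ii) and (iii) in Section \ref{sec:ver}. Three technical lemmas are proved in Appendix \ref{app}.

\section{The Model}\label{sec:model}

Let $W_1,W_2$ be independent Brownian motions, with their augmented filtration. Starting from $(k_0,h_0)\in\Rpp=(0,\infty)^2$, capital and habit evolve according to
\[
\de k_t=(Bk_t-c_t)\,\de t+\beta_1k_t\,\de W_{1,t},\qquad
\de h_t=\rho(c_t-h_t)\,\de t+\beta_2h_t\,\de W_{2,t},
\]
where $B,\beta_1,\beta_2>0$ and $\rho\in(0,1)$. Given $R\in(0,\infty)$, a progressively measurable control $c$ is \emph{admissible} if $k$ and $h$ stay positive and $0<c\le Rk$. Fix $\theta>0$, $\sigma>1$ and $\gamma\in(0,1]$, and put
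\[
a=\sigma-1,\quad d=a(1-\gamma),\quad b=\tfrac12(\beta_1^2+\beta_2^2),\quad
\ell(c,h)=\frac{h^{\gamma a}}{a\,c^{a}},\quad M(k,h)=\frac{h^{\gamma a}}{k^{a}}.
\]
The objective functional and the value function are
\[
J(k_0,h_0;c)=-\E\int_0^\infty e^{-\theta t}\ell(c_t,h_t)\,\de t,\qquad
V(k_0,h_0)=\sup_{c\text{ admissible}}J(k_0,h_0;c).
\]
The following is Assumption 2.1 of \cite{ABG}. It is in force throughout.

\begin{assumption}\label{ass}
We have $R\ge B$ and, with $x^-=\max\{-x,0\}$,
\begin{equation}\label{eq:ass}
\theta>a\Big(\tfrac12\beta_1^2(1-\gamma)+\gamma\big(\rho+\tfrac12(\beta_2^2-\beta_1^2)\big)^-
+\max\Big\{2,\frac1{\gamma a}\Big\}\,a\,(\beta_1^2+\gamma^2\beta_2^2)\Big).
\end{equation}
\end{assumption}

Let $K_t=e^{(B-\beta_1^2/2)t+\beta_1W_{1,t}}$ and $H_t=e^{-(\rho+\beta_2^2/2)t+\beta_2W_{2,t}}$. Then $(k/K)'=-c/K$ and $(h/H)'=\rho c/H$. Hence every admissible control satisfies
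\begin{equation}\label{eq:path}
\int_0^\infty\frac{c_t}{K_t}\,\de t\le k_0,\qquad
k_0e^{-Rt}\le\frac{k_t}{K_t}\le k_0,\qquad
h_0\le\frac{h_t}{H_t}\le h_0+\rho k_0\sup_{[0,t]}\frac KH .
\end{equation}
A \emph{feedback} is a locally Lipschitz map $c$ on $\Rpp$ with $0<c(k,h)\le Rk$. The bounds \eqref{eq:path} prevent the closed loop system from leaving $\Rpp$ in finite time, so a feedback generates an admissible control from every initial state.

The letters $C$ and $\delta$ denote positive constants that are independent of the state and may change between occurrences.

\section{HJB Equation: Critical Exponents}\label{sec:hjb}

For $v\in C^2(\Rpp)$ define the discounted generator
\[
\cL^cv=(Bk-c)\,\partial_kv+\rho(c-h)\,\partial_hv+\tfrac12\beta_1^2k^2\partial_{kk}v+\tfrac12\beta_2^2h^2\partial_{hh}v-\theta v .
\]
The HJB equation is
\begin{equation}\label{eq:hjb}
\sup_{0<c\le Rk}\big\{\cL^cv(k,h)-\ell(c,h)\big\}=0,\qquad(k,h)\in\Rpp .
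\end{equation}
A $C^2$ function is a \emph{classical solution}, a \emph{subsolution} or a \emph{supersolution} if the left-hand side is respectively $=0$, $\ge0$ or $\le0$. The supremum is attained only at the feedback
\begin{equation}\label{eq:Gamma}
\Gamma_v(k,h)=\max\big\{(Rk)^{-\sigma},\;h^{-\gamma a}(\partial_kv-\rho\,\partial_hv)\big\}^{-1/\sigma}.
\end{equation}
For $p,q>0$, let $\cC_{p,q}$ be the class of functions such that, for some $C$,
\[
|v|\le C\,\Phi_{p,q},\qquad \Phi_{p,q}(k,h)=1+k^p+h^p+k^{-q}+h^{-q}.
\]
We say that $v$ has \emph{polynomial growth} if it lies in one of these classes. The next statement collects what we use from \cite{ABG}. Part (a) is their Lemma 4.1 and Propositions 4.2--4.3, and (b) is their Theorems 5.4 and 6.6. Part (c) is shown in the proof of their Proposition 6.5. Part (d) is their Theorem 6.3, whose sharpness we examine.

\begin{theorem}[\citealp{ABG}]\label{thm:ABG}\leavevmode
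\begin{itemize}
\item[(a)] $V$ is homogeneous of degree $-d$, nonincreasing in $h$, and $0\ge V\ge-C(M+k^{-d})$.
\item[(b)] $V$ is a classical solution of \eqref{eq:hjb}, and $\Gamma_V$ generates the unique optimal control.
\item[(c)] If $J(k_0,h_0;c)>-\infty$, then $\E[e^{-\theta T}|V(k_T,h_T)|]\to0$ as $T\to\infty$.
\item[(d)] Let $v$ be a classical solution of polynomial growth such that
\begin{equation}\label{eq:trans}
\limsup_{T\to\infty}\E\big[e^{-\theta T}v(k_T,h_T)\big]=0\quad\text{whenever }J(k_0,h_0;c)>-\infty .
\end{equation}
Then $v\ge V$. If the control generated by $\Gamma_v$ from $(k_0,h_0)$ has finite utility, then it is optimal and $v(k_0,h_0)=V(k_0,h_0)$.
\end{itemize}
\end{theorem}

The generator acts on monomials by
\begin{equation}\label{eq:mono}
\cL^c(k^ih^j)=\Big(\Psi(i,j)-\theta-i\,\frac ck+\rho j\,\frac ch\Big)k^ih^j,
\end{equation}
where $\Psi$ is the convex quadratic
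\[
\Psi(i,j)=Bi-\rho j+\tfrac12\beta_1^2\,i(i-1)+\tfrac12\beta_2^2\,j(j-1).
\]
Define $q^*$, $p_k$ and $p_h$ as the unique positive roots of
\begin{equation}\label{eq:roots}
\Psi(-q^*,0)=\theta,\qquad \Psi(p_k,0)-Rp_k=\theta,\qquad \Psi(0,p_h)=\theta,
\end{equation}
and set
\begin{equation}\label{eq:kappa}
p^*=\min\{p_k,p_h\},\qquad \kappa=\frac{\theta-\Psi(-a,\gamma a)}{\sigma},\qquad \delta_0=\theta-\Psi(-d,0).
\end{equation}

\begin{lemma}\label{lem:exp}
We have $\kappa>0$, $\delta_0>0$, $q^*>a$ and $p^*>\max\{1,\gamma a\}$.
\end{lemma}
\begin{proof}
Since $\max\{2a^2,a/\gamma\}\ge a^2+a/2$, condition \eqref{eq:ass} gives $\theta>\frac12a\sigma(\beta_1^2+\gamma^2\beta_2^2)$. Thus $\Psi(-i,j)<\theta$ for $0\le i\le a$ and $0\le j\le\gamma a$. As $R\ge B$, we also get $\Psi(\gamma a,0)-R\gamma a<\theta$ and $\Psi(1,0)-R\le0$. Finally, $\Psi(0,1)<0$.
\end{proof}

If $Q\in C^2(\Rpp)$ is positive and $\cL^cQ\le-\delta Q$ for a feedback $c$, then $e^{(\delta-\theta)t}Q(k_t,h_t)$ is a positive local supermartingale. Therefore
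\begin{equation}\label{eq:decay}
\E\big[e^{-\theta t}Q(k_t,h_t)\big]\le e^{-\delta t}Q(k_0,h_0).
\end{equation}
The last two lemmas of this section provide such functions and a way to construct solutions. They are proved in Appendix \ref{app} and used in Section \ref{sec:ver}.

\begin{lemma}\label{lem:lyap}
Let $i\ge j>0$ satisfy $\Psi(-i,j)<\theta$ and $\Psi(j-i,0)<\theta$. There are $\epsilon\in(0,R]$ and a smooth function $U_{i,j}$, homogeneous of degree $j-i$, such that
\[
C^{-1}U_{i,j}\le k^{-i}h^j+k^{j-i}\le C\,U_{i,j},\qquad
\cL^cU_{i,j}\le\begin{cases}-\delta\,U_{i,j},&0<c\le\epsilon k,\\ C\,U_{i,j},&0<c\le Rk.\end{cases}
\]
\end{lemma}

By Lemma \ref{lem:exp}, this applies to $(i,j)=(a,\gamma a)$. We write $U=U_{a,\gamma a}$, so that $U$ is comparable to $M+k^{-d}$.

\begin{lemma}\label{lem:perron}
Let $\underline v$ be a smooth subsolution and $\overline v$ a supersolution of \eqref{eq:hjb}, with $\underline v\le\overline v$. Then there is a classical solution $v$ with $\underline v\le v\le\overline v$.
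\end{lemma}

\section{Properties of the Value Function $V$}\label{sec:V}

We first bound $|V|$ from below. Part (a) is the usual dual bound for Merton's problem.

\begin{proposition}\label{prop:bounds}
On $\Rpp$ we have:
\begin{itemize}
\item[(a)] $a|V|\ge\kappa^{-\sigma}M$;
\item[(b)] $M+k^{-d}\le C(1+|V|)$;
\item[(c)] $|V(k,Lh)|\le L^{\gamma a}|V(k,h)|$ for every $L\ge1$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Let $c$ be admissible. The process $Z_t=e^{-\Psi(-a,\gamma a)t}K_t^{-a}H_t^{\gamma a}$ is a martingale with mean one, so \eqref{eq:path} gives $\E\int_0^\infty Z_t\,(c_t/K_t)\,\de t\le k_0$. By H\"older's inequality,
\[
\frac1\kappa=\E\int_0^\infty\big(e^{-\theta t}H_t^{\gamma a}c_t^{-a}\big)^{1/\sigma}\Big(Z_t\frac{c_t}{K_t}\Big)^{a/\sigma}\de t
\le\Big(\E\int_0^\infty e^{-\theta t}H_t^{\gamma a}c_t^{-a}\,\de t\Big)^{1/\sigma}k_0^{a/\sigma}.
\]
The claim follows because $h_t\ge h_0H_t$.

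(b) In view of (a), only the case $\gamma<1$, $h_0\le k_0$ needs an argument. With $g=h/H$ we have $ch^{-\gamma}=\rho^{-1}H^{1-\gamma}g^{-\gamma}g'$. Hence, by \eqref{eq:path},
\[
\int_0^1\frac{c_t}{h_t^\gamma}\,\de t\le\Xi\,k_0^{1-\gamma},\qquad
\Xi=\frac{\sup_{[0,1]}H^{1-\gamma}}{\rho(1-\gamma)}\Big(1+\rho\sup_{[0,1]}\frac KH\Big)^{1-\gamma}.
\]
The finite random variable $\Xi$ depends neither on the control nor on the initial state. Jensen's inequality on $[0,1]$ then gives $a|V(k_0,h_0)|\ge e^{-\theta}\,\E[\Xi^{-a}]\,k_0^{-d}$.

(c) Admissibility does not depend on $h_0$. For a fixed control, replacing $h_0$ by $Lh_0$ multiplies $h_t$ by at most $L$.
\end{proof}

Let $v$ be a classical solution of polynomial growth and let $c$ be admissible. By \eqref{eq:path}, $\sup_{t\le T}|v(k_t,h_t)|$ is integrable. It\^o's formula and localization therefore yield
\begin{equation}\label{eq:fund}
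v(k_0,h_0)\ge\E\Big[e^{-\theta T}v(k_T,h_T)-\int_0^Te^{-\theta t}\ell(c_t,h_t)\,\de t\Big],
\end{equation}
with equality when $c$ is generated by $\Gamma_v$.

\begin{proposition}\label{prop:comp}
Let $v$ be a classical solution of polynomial growth. If $v\le0$, then $v\le V$. If $v\ge-C(1+M+k^{-d})$, then $v\ge V$.
\end{proposition}
\begin{proof}
For the first claim, use the equality in \eqref{eq:fund}, drop the terminal term and let $T\to\infty$. For the second, apply \eqref{eq:fund} to the optimal control. The terminal term has nonnegative lower limit by Proposition \ref{prop:bounds}(b) and Theorem \ref{thm:ABG}(c).
\end{proof}

\section{Studying the HJB Equation}\label{sec:reg}

This section determines the exact regularity of $V$. We first study the consumption rate that the agent would choose, given $V$, if the cap were momentarily lifted.

\subsection{The HJB Equation Reduces to a First Order System}

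By homogeneity and Proposition \ref{prop:bounds}(a), we can write $V=-\frac1ak^{-d}f(x)$, where $x=\log(h/k)$ and $f\in C^2(\mathbb R)$ is positive. Primes now denote derivatives in $x$. Set
\[
y=\rho e^{-x},\qquad s=\frac y{1+y},\qquad\bs=1-s,
\]
so that $y'=-y$ and $s'=-s\bs$, and define
\[
\eta=\frac{f'}{af},\qquad\nu=\gamma-\eta,\qquad m=1-\gamma+(1+y)\eta,\qquad z=\frac{e^{\gamma ax}}f=\frac M{a|V|}.
\]
Theorem \ref{thm:ABG}(a) and Proposition \ref{prop:bounds}(a),(c) give $0\le\eta\le\gamma$ and $0<z\le\kappa^\sigma$. Moreover, $k\,\partial_kV=-(d+a\eta)V$ and $h\,\partial_hV=a\eta V$, whence $k(\partial_kV-\rho\,\partial_hV)=a|V|m$. Dividing \eqref{eq:hjb} by $V<0$ and writing $c=rk$, we obtain
\begin{equation}\label{eq:sys}
ab\,\eta'=\theta-\Psi(-d-a\eta,a\eta)-\min_{0<r\le R}\{arm+r^{-a}z\},\qquad z'=a\nu z .
\end{equation}
Comparing the values at $\eta=0$ and $\eta=\gamma$ and the leading coefficients shows that
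\begin{equation}\label{eq:interp}
\theta-\Psi(-d-a\eta,a\eta)=\frac{\sigma\kappa\,\eta+\delta_0\,\nu}\gamma+a^2b\,\eta\nu\ \ge\ \delta_1:=\min\{\sigma\kappa,\delta_0\}>0 .
\end{equation}

We claim that $m>0$. If $m(x_0)=0$, then $\gamma=1$ and $\eta$ attains its minimum $0$ at $x_0$, so $\eta'(x_0)=m'(x_0)=0$. Near $x_0$ the minimum in \eqref{eq:sys} is attained at $r=R$. Differentiation gives $b\,\eta''(x_0)=-R^{-a}z(x_0)<0$, which is impossible at a minimum point.

We can therefore define the \emph{desired consumption rate} $u=(z/m)^{1/\sigma}$. Then $\Gamma_V=k\min\{u,R\}$ and
\begin{equation}\label{eq:omega}
\min_{0<r\le R}\{arm+r^{-a}z\}=\sigma\,\omega(u)\,m,\qquad
\omega(u)=\begin{cases}u,&u\le R,\\ (aR+R^{-a}u^\sigma)/\sigma,&u\ge R.\end{cases}
\end{equation}
The function $\omega$ is strictly increasing and locally $C^{1,1}$, and $\omega''$ jumps by $a/R$ at $R$. From \eqref{eq:sys} we deduce first that $\eta\in C^2$, and then that $\eta'\in C^{1,1}_{\rm loc}$. Thus
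\begin{equation}\label{eq:C31}
f\in C^{3,1}_{\rm loc}(\mathbb R),\qquad \eta,\,m,\,u\in C^2(\mathbb R).
\end{equation}

\begin{lemma}\label{lem:u}\leavevmode
\begin{itemize}
\item[(a)] $\liminf_{x\to-\infty}u(x)=0$.
\item[(b)] If $R\ge\kappa$, then $\lim_{x\to+\infty}u(x)=\kappa$.
\item[(c)] If $\gamma<1$, then $u\le\kappa(1-\gamma)^{-1/\sigma}$. If $\gamma=1$, then $\sup u$ is bounded uniformly for large $R$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Suppose that $u$ is bounded away from zero near $-\infty$. Then $m\le Cz$ is bounded there, so $\eta\to0$ because $y\to\infty$. The second equation in \eqref{eq:sys} gives $z\to0$, and hence $m\to0$. By the first equation $ab\,\eta'\to\delta_0>0$, which contradicts the boundedness of $\eta$.

(b) The function $z$ is nondecreasing and bounded, so it converges and $\int_0^\infty\nu\,\de x<\infty$. By \eqref{eq:sys}, $\nu'$ is bounded on $[0,\infty)$, and therefore $\nu\to0$. Thus $m\to1$, $u$ has a limit $u_\infty$, and $ab\,\eta'\to\sigma(\kappa-\omega(u_\infty))$. This last limit must vanish. As $\omega(\kappa)=\kappa$, we get $u_\infty=\kappa$.

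(c) For $\gamma<1$, use $z\le\kappa^\sigma$ and $m\ge1-\gamma$. Let $\gamma=1$. Choose $r_0$ with $r_0^{-a}\kappa^\sigma\le\delta_1/4$, put $m_0=\delta_1/(4ar_0)$, and take $R\ge r_0$. By \eqref{eq:sys} and \eqref{eq:interp}, $\eta'\ge\delta_1/(2ab)$ wherever $m\le m_0$. Suppose that
\[
m(x_1)<m_1:=\min\{m_0/e,\ \delta_1/(2ab)\}.
\]
If $x\in[x_1-1,x_1]$ and $m\le m_0$ on $[x,x_1]$, then $\eta(x)\le\eta(x_1)$, so $m(x)\le e\,m(x_1)<m_0$. By continuity, $m<m_0$ on all of $[x_1-1,x_1]$. It follows that $\eta(x_1-1)\le m(x_1)-\delta_1/(2ab)<0$, which is false. Hence $m\ge m_1$ and $u\le\kappa m_1^{-1/\sigma}$.
\end{proof}

To describe the critical points of $u$, we introduce explicit functions of $x\in\mathbb R$, $\zeta>0$ and a level $r>0$:
\begin{gather*}
N_r(x)=\delta_0-\sigma(1-\gamma)r-\gamma ab\,d\,\bs,\qquad
D_r(x)=\sigma(r-\kappa)+\sigma\gamma r\,y+\gamma ab\,s,\\
w=\frac{d\,\bs}\zeta,\qquad\Lambda=s(1+\zeta)+\gamma a+d\,\bs+w,
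\end{gather*}
and
\begin{equation}\label{eq:S}
S_r=\Lambda D_r+D_r'-\frac{N_r'}\zeta
=\sigma(r-\kappa)\Lambda+\sigma\gamma r\,y(\Lambda-1)+\gamma ab\,s(\Lambda-\bs+w).
\end{equation}
A dot denotes the derivative along the vector field $\partial_x+\zeta\Lambda\,\partial_\zeta$, with $r$ fixed.

\begin{lemma}\label{lem:crit}
Suppose that $u'(x_0)=0$ and $r:=u(x_0)\le R$. Then $\zeta_0:=\eta(x_0)/\nu(x_0)\in(0,\infty)$ and $N_r(x_0)=\zeta_0D_r(x_0)$. Moreover, $u''(x_0)$ is a positive multiple of $S_r(x_0,\zeta_0)$. If $u''(x_0)=0$ and $\dot S_r(x_0,\zeta_0)<0$, then $u$ is strictly decreasing near $x_0$.
\end{lemma}
\begin{proof}
Since $\sigma u'/u=a\nu-m'/m$ and $m'=(1+y)\eta'-y\eta$, we have
\begin{equation}\label{eq:uprime}
\sigma\bs\,m\,\frac{u'}u=\lambda-\eta',\qquad\text{where }\ \lambda=s\eta+a\nu\bs\,m=s\eta+\nu(a\eta+d\,\bs).
\end{equation}
Note that $\lambda>0$, because $m>0$ and $\eta+\nu=\gamma$. Thus $\eta'(x_0)>0$, which forces $0<\eta(x_0)<\gamma$. Near $x_0$ the function $\zeta(x)=\eta/\nu$ is then positive and $C^2$, and
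\[
\zeta'=\frac{\gamma\eta'}{\nu^2}=\frac{\gamma\lambda}{\nu^2}+O(|u'|)=\zeta\,\Lambda(x,\zeta)+O(|u'|).
\]
Combining \eqref{eq:sys}--\eqref{eq:omega} with the identity $\gamma m=(1-\gamma)\nu+(1+\gamma y)\eta$, we find
\[
\gamma ab\,(\eta'-\lambda)=\nu Y,\qquad\text{where }\ Y(x)=N_{\omega(u(x))}(x)-\zeta(x)D_{\omega(u(x))}(x).
\]
By \eqref{eq:uprime}, $u'=-\varphi Y$ with $\varphi$ continuous and positive. In particular $Y(x_0)=0$, that is, $N_r(x_0)=\zeta_0D_r(x_0)$. Differentiating $Y$ gives
\[
Y'(x)=-\zeta(x)\,S_r(x,\zeta(x))+O\big(|u'(x)|+|u(x)-r|\big).
\]
Hence $u''(x_0)=\varphi(x_0)\zeta_0S_r(x_0,\zeta_0)$. If this number vanishes, the error term above is $o(|x-x_0|)$. Integrating, we obtain
\[
u'(x)=\tfrac12\varphi(x_0)\,\zeta_0\,\dot S_r(x_0,\zeta_0)\,(x-x_0)^2+o\big((x-x_0)^2\big),
\]
and the last claim follows.
\end{proof}

The next lemma is the algebraic core of the regularity theorem. It is proved in Appendix \ref{app}.

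\begin{lemma}\label{lem:alg}\leavevmode
\begin{itemize}
\item[(a)] If $r\le\kappa$, then $\dot S_r<0$ at every zero of $S_r$.
\item[(b)] Let $r>\kappa$. If $N_r=\zeta D_r$ and $S_r=0$ at two points $(x_0,\zeta_0)$ and $(x_1,\zeta_1)$ with $x_0<x_1$, then $\dot S_r(x_0,\zeta_0)<0$.
\item[(c)] If $r>\kappa$ and $\sigma\ge2$, then $S_r>0$ everywhere.
\end{itemize}
\end{lemma}

\subsection{$V$ is Either Analytic or Not of Class $C^4$}

We now let $R\in[B,\infty)$ vary, with the other parameters fixed, and write $V_R$ and $u_R$ when needed. Observe that $\kappa$ does not depend on $R$.

\begin{theorem}\label{thm:reg}
Under Assumption \ref{ass}, $V\in C^{3,1}_{\rm loc}(\Rpp)$. Moreover, there is $R^*\in[\kappa,\infty)$, independent of $R$, with the following properties.
\begin{itemize}
\item[(i)] If $R\ge R^*$, then $V$ and $\Gamma_V$ are real analytic and do not depend on $R$.
\item[(ii)] If $R<R^*$, then there is a ray $\{h=e^{x_0}k\}$ across which $\partial_h^4V$ has a nonzero jump and on which $\Gamma_V$ is not differentiable. In particular, $V\notin C^4(\Rpp)$.
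\end{itemize}
If $\sigma\ge2$, then $R^*=\kappa$. If $\gamma<1$, then $R^*\le\kappa(1-\gamma)^{-1/\sigma}$.
\end{theorem}
\begin{proof}
The first assertion is \eqref{eq:C31}. We prove the others in three steps.

\step{Step I} We construct $R^*$. By Lemma \ref{lem:u}(c), there is $R_0\ge\max\{B,\kappa\}$ with $u_{R_0}\le R_0$. Set $R^*=\sup u_{R_0}$. Lemma \ref{lem:u}(b),(c) gives $R^*\ge\kappa$ and the stated bound for $\gamma<1$.

Suppose that $R_1,R_2\ge B$ and $u_{R_1}\le\min\{R_1,R_2\}$. Then $V_{R_1}$ also solves \eqref{eq:hjb} with cap $R_2$. By Theorem \ref{thm:ABG}(a) and Proposition \ref{prop:comp}, $V_{R_1}=V_{R_2}$.

It follows that $V_R=V_{R_0}$ and $u_R\le R$ whenever $R\ge R^*$. In this case $\omega(u)=u$, so \eqref{eq:sys} is an analytic system for $(\eta,z)$, and (i) holds. Conversely, if $u_R\le R$, then $V_R=V_{\max\{R,R_0\}}=V_{R_0}$, whence $R\ge R^*$.

\step{Step II} Let $R<R^*$. By Step I, $u>R$ somewhere. We claim that there is a point where $u=R$ and $u'\ne0$. Suppose that there is none.

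By Lemma \ref{lem:u}(a), we can pick $\bar x$ such that $u(\bar x)<R$ and $u>R$ somewhere to the right of $\bar x$. Let $x_0=\inf\{x>\bar x:u(x)>R\}$. Then $u(x_0)=R$, so $u'(x_0)=0$. We have $u\le R$ on $[\bar x,x_0]$, while $u>R$ at points tending to $x_0$ from the right. Therefore $u''(x_0)=0$. By Lemma \ref{lem:crit}, $N_R=\zeta D_R$ and $S_R=0$ at $(x_0,\zeta_0)$.

If $R\le\kappa$, Lemma \ref{lem:alg}(a) gives $\dot S_R(x_0,\zeta_0)<0$. If $R>\kappa$, then $x_1=\sup\{x:u(x)>R\}$ is finite by Lemma \ref{lem:u}(b), and $x_1>x_0$. The same reasoning shows that $u(x_1)=R$ and $u'(x_1)=u''(x_1)=0$. Now Lemmas \ref{lem:crit} and \ref{lem:alg}(b) give $\dot S_R(x_0,\zeta_0)<0$. In both cases $u$ is strictly decreasing near $x_0$ by Lemma \ref{lem:crit}. This contradicts the definition of $x_0$ and proves the claim.

Let now $x_0$ be a point with $u(x_0)=R$ and $u'(x_0)\ne0$. There $\min\{u,R\}$ has a corner, and the second derivative of $\omega(u)$ has a jump of size $a\,u'(x_0)^2/R$. In \eqref{eq:sys} and \eqref{eq:omega}, the functions $\eta$ and $m$ are $C^2$ and $m>0$. Hence $\eta'''$ has a nonzero jump at $x_0$, and so does $f''''$, because $f'=a\eta f$. This proves (ii).

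\step{Step III} Let $\sigma\ge2$ and suppose that $R^*>\kappa$. By Lemma \ref{lem:u}(a),(b), $u_{R_0}$ has a local maximum at a level $r\in(\kappa,R_0]$. Lemmas \ref{lem:crit} and \ref{lem:alg}(c) give $u_{R_0}''>0$ at that point, a contradiction.
\end{proof}

\begin{remark}
For every $R\ge B$, case (ii) occurs as soon as $\theta$ satisfies \eqref{eq:ass} and $\theta>\Psi(-a,\gamma a)+\sigma R$. Thus $C^4$ regularity cannot be gained by requiring a larger discount rate. For $1<\sigma<2$ we do not compute $R^*$ in closed form.
\end{remark}

\section{Limits of the Verification Theorem}\label{sec:ver}

We now ask when the transversality condition \eqref{eq:trans} can be dropped from Theorem \ref{thm:ABG}(d). The relevant classes are those containing $V$, and
\begin{equation}\label{eq:Vclass}
V\in\cC_{p,q}\quad\Longleftrightarrow\quad\frac{\gamma a}p+\frac aq\le1 .
\end{equation}
Indeed, the inequality implies $M=(h^p)^{\gamma a/p}(k^{-q})^{a/q}\le\Phi_{p,q}$ and $k^{-d}\le\Phi_{p,q}$, so both $V$ and $U$ belong to $\cC_{p,q}$. For the converse, let $h^p=k^{-q}\to\infty$ in Proposition \ref{prop:bounds}(a).

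\begin{theorem}\label{thm:class}
Let Assumption \ref{ass} hold, let $p,q>0$ satisfy \eqref{eq:Vclass}, and let $p^*,q^*$ be given by \eqref{eq:roots}--\eqref{eq:kappa}.
\begin{itemize}
\item[(i)] If $p<p^*$ and $q<q^*$, then every classical solution $v\in\cC_{p,q}$ satisfies $v\ge V$, and $V$ is the only nonpositive classical solution in $\cC_{p,q}$.
\item[(ii)] If $p\ge p^*$ or $q\ge q^*$, then $\cC_{p,q}$ contains pairwise distinct classical solutions $v_A$, $A>0$, with $v_A<V$ everywhere. The control generated by $\Gamma_{v_A}$ is not optimal at any initial state.
\end{itemize}
\end{theorem}
\begin{proof}
Step I constructs an auxiliary feedback. Step II proves (i), and Steps III and IV prove (ii).

\step{Step I} Take $\epsilon$ as in Lemma \ref{lem:lyap} for $U$; it may be decreased below. Let $c^\flat(k,h)=r(k)k$, where $r$ is Lipschitz with values in $[\epsilon,R]$, equal to $\epsilon$ for $k\le1$ and to $R$ for $k\ge2$. For $1\le n<p^*$, formula \eqref{eq:mono} and Young's inequality give
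\[
\cL^{c^\flat}k^n\le-\delta k^n+C,\qquad
\cL^{c^\flat}h^n\le(\Psi(0,n)-\theta)h^n+\rho nR\,kh^{n-1}\le-\delta h^n+Ck^n .
\]
Also $\cL^{c^\flat}1=-\theta$. Hence a combination $P_n$ of $h^n$, $k^n$ and $1$ with positive coefficients satisfies $\cL^{c^\flat}P_n\le-\delta P_n$.

Let $n_0=\max\{1,\gamma a\}$, which is less than $p^*$ by Lemma \ref{lem:exp}. On $\{k\ge1\}$ we have $U\le CP_{n_0}$, so Lemma \ref{lem:lyap} yields $\cL^{c^\flat}U\le-\delta U+CP_{n_0}$ on $\Rpp$. Thus, for a large constant $C_0$, the function $Q^\flat=U+C_0P_{n_0}$ satisfies
\begin{equation}\label{eq:flat}
\cL^{c^\flat}Q^\flat\le-\delta Q^\flat,\qquad\ell(c^\flat,h)\le CM\le CQ^\flat .
\end{equation}

\step{Step II} Let $p<p^*$ and $q<q^*$, and decrease $\epsilon$ so that $\Psi(-q,0)+q\epsilon<\theta$. Then
\[
\cL^{c^\flat}k^{-q}\le-\delta k^{-q}+C,\qquad
\cL^{c^\flat}h^{-q}\le\Big(C-\rho q\epsilon\,\frac kh\Big)h^{-q}\le-h^{-q}+Ck^{-q}.
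\]
For the last inequality, distinguish whether $k/h$ is above or below a large constant. Together with $P_{\max\{p,1\}}$, these estimates provide a function $Q\ge\Phi_{p,q}$ with $\cL^{c^\flat}Q\le-\delta Q$. By \eqref{eq:decay}, $\E[e^{-\theta T}\Phi_{p,q}(k_T,h_T)]\to0$ under $c^\flat$.

Consequently, by \eqref{eq:fund}, \eqref{eq:flat} and \eqref{eq:decay}, every classical solution $v\in\cC_{p,q}$ satisfies
\[
v\ge J(\cdot\,;c^\flat)\ge-CQ^\flat,\qquad\text{with $C$ independent of $v$.}
\]
For $L>0$, the function $L^dv(Lk,Lh)$ is again a classical solution in $\cC_{p,q}$. Applying the last bound to it and using the homogeneity of $U$, we get
\[
v(k,h)\ge-C\big(U(k,h)+C_0L^{-d}P_{n_0}(k/L,h/L)\big).
\]
Letting $L\to\infty$ gives $v\ge-C(1+U)$. Both claims in (i) now follow from Proposition \ref{prop:comp}.

\step{Step III} Suppose that $q\ge q^*$, $p\ge p_h$ or $p\ge p_k$. Accordingly, let $E$ be $k^{-q^*}$, $h^{p_h}$ or $k^{p_k}$. Then $E\in\cC_{p,q}$, and $\cL^cE\ge0$ for all $c\in(0,Rk]$ by \eqref{eq:mono} and \eqref{eq:roots}. So $V-AE$ is a supersolution for every $A>0$. In each case we shall find a feedback $c$ and a smooth $Q\in\cC_{p,q}$ such that
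\begin{equation}\label{eq:barrier}
Q\ge U,\qquad\cL^cQ\le-\delta Q,\qquad\cL^cE+\ell(c,h)\le CQ,\qquad\inf_{\Rpp}Q/E=0 .
\end{equation}

\emph{Case $E=k^{-q^*}$.} Let $F=E^{a/\sigma}M^{1/\sigma}=k^{-i}h^j$, where
\[
(-i,j)=\frac a\sigma(-q^*,0)+\frac1\sigma(-a,\gamma a).
\]
By convexity $\Psi(-i,j)<\theta$. Since $0<i-j<q^*$, also $\Psi(j-i,0)<\theta$. Take $\epsilon$ small enough for both $U$ and $U_{i,j}$ in Lemma \ref{lem:lyap}, and set
\[
c=\epsilon k\min\{1,F/E\},\qquad Q=U+U_{i,j}.
\]
Then $\cL^cE=q^*(c/k)E\le q^*\epsilon F$ and $\ell(c,h)=a^{-1}\epsilon^{-a}\max\{M,F\}$. We have $Q\in\cC_{p,q}$, because $F\le\max\{E,M\}$ and $0<i-j<q$. Finally, $Q/E\to0$ as $h=k\to0$.

\emph{Case $E=h^{p_h}$.} Choose $n\in(1,p_h)$ with $a(p_h-n)\le n$, and set $c=\epsilon\min\{k,(1+h)^{1+n-p_h}\}$. Then
\[
\cL^cE=\rho p_h\,c\,h^{p_h-1}\le C(1+h)^n,\qquad\ell(c,h)\le C\big(M+(1+h)^n\big).
\]
Since $2n-p_h<n$, we also have
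\[
\cL^ch^n\le(\Psi(0,n)-\theta)h^n+C(1+h)^{2n-p_h}\le-\delta h^n+C .
\]
So $Q=U+h^n+C_1$ has the required properties for large $C_1$. Here $Q/E\to0$ as $h\to\infty$ with $k=1$, because $p_h>\gamma a$.

\emph{Case $E=k^{p_k}$.} Take $c=c^\flat$ and $Q=Q^\flat$, which lies in $\cC_{p,q}$ since $n_0<p$. The function $\cL^cE=p_k(R-r(k))k^{p_k}$ is bounded, and $Q$ is bounded away from zero. Moreover, $Q/E\to0$ as $k\to\infty$ with $h=1$. Thus \eqref{eq:barrier} follows from \eqref{eq:flat}.

Given $A>0$, choose $C_A$ large. By \eqref{eq:barrier} and Theorem \ref{thm:ABG}(a), $-AE-C_AQ$ is a subsolution lying below $V-AE$. Lemma \ref{lem:perron} provides a classical solution $v_A$ with
\[
-AE-C_AQ\le v_A\le V-AE .
\]
Hence $v_A\in\cC_{p,q}$ and $v_A<V$. Also $\sup v_A/E=-A$, so these solutions are pairwise distinct.

\step{Step IV} Suppose that $\Gamma_{v_A}$ generates an optimal control from some initial state. By Theorem \ref{thm:ABG}(b) and continuity, $\Gamma_{v_A}=\Gamma_V$ along almost every optimal trajectory. In logarithmic coordinates, the optimal state has a locally bounded drift and a constant invertible diffusion matrix. Girsanov's theorem, applied up to the exit from a large disc, shows that it visits every nonempty open set with positive probability. So $\Gamma_{v_A}=\Gamma_V$ on $\Rpp$.

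By Lemma \ref{lem:u}(a), there is a disc on which $\Gamma_V<Rk$. There \eqref{eq:Gamma} gives $(\partial_k-\rho\,\partial_h)(V-v_A)=0$, so $V-v_A=\phi(h+\rho k)$ for some $\phi\in C^2$. Subtracting the two HJB equations, we find
\[
\theta\phi=\rho(Bk-h)\,\phi'+\tfrac12\big(\rho^2\beta_1^2k^2+\beta_2^2h^2\big)\phi''.
\]
On a segment where $h+\rho k$ is constant, this is a polynomial identity in $k$. Its coefficients give in turn $\phi''=0$, $\phi'=0$ and $\phi=0$. This contradicts $v_A<V$.
\end{proof}

\begin{remark}\label{rem:example}
Both alternatives occur. For fixed $p,q$, case (i) holds when $\theta$ is large. On the other hand, take
\[
\sigma=2,\quad\gamma=1,\quad\beta_1=1,\quad\beta_2=0.1,\quad\rho=0.5,\quad B=R=0.01,\quad\theta=2.05 .
\]
The right-hand side of \eqref{eq:ass} equals $2.02$, so Assumption \ref{ass} holds. From \eqref{eq:roots} we get $p^*<13/5$ and $q^*<8/5$, whence $1/p^*+1/q^*>1$. By \eqref{eq:Vclass}, \emph{every} class $\cC_{p,q}$ that contains $V$ falls under case (ii). In this example $\kappa=0.78>R$, so $V$ is also not $C^4$.
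\end{remark}

Our last result shows that the sign condition in Theorem \ref{thm:class}(i) cannot be removed. It also shows that, in Theorem \ref{thm:ABG}(d), the inequality $v\ge V$ can be strict and the finite utility hypothesis is indispensable.

\begin{theorem}\label{thm:positive}
Let Assumption \ref{ass} hold. For all sufficiently large $R$, equation \eqref{eq:hjb} has a classical solution with $0<v\le|V|$. This solution has polynomial growth and satisfies \eqref{eq:trans}. Its feedback is $\Gamma_v=Rk$, which has utility $-\infty$ from every initial state.
\end{theorem}
\begin{proof}
We look for $v=\frac1ag(x)M$, with $x$ and $y$ as in Section \ref{sec:reg}. Put
\[
\mu=a\,\frac{1+\gamma y}{1+y}\in[\gamma a,a],\qquad\pi=g'+\mu g .
\]
Then $k(\partial_kv-\rho\,\partial_hv)=-\frac1a(1+y)\pi M$. If $\pi>0$, we have $\Gamma_v=Rk$, and \eqref{eq:hjb} becomes
\[
bg''+e_1g'-\sigma\kappa g+R(1+y)\pi=R^{-a}
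\]
for a constant $e_1$ independent of $R$. This is equivalent to
\begin{equation}\label{eq:gpi}
g'+\mu g=\pi,\qquad b\pi'+\big(R(1+y)+e_2\big)\pi=R^{-a}+e_3\,g,
\end{equation}
where the functions $e_2=e_1-b\mu$ and $e_3=\sigma\kappa+e_1\mu-b\mu^2+b\mu'$ are bounded and independent of $R$.

For a continuous $\varphi$ with $\inf\varphi>0$, let $I_\varphi\psi(x)=\int_{-\infty}^x\exp(-\int_\xi^x\varphi)\,\psi(\xi)\,\de\xi$. This is a positive operator on bounded continuous functions, of norm at most $1/\inf\varphi$, and $(I_\varphi\psi)'+\varphi I_\varphi\psi=\psi$. For large $R$ we have $\varphi_R:=(R(1+y)+e_2)/b\ge R/(2b)$, and the map
\[
\pi\mapsto b^{-1}I_{\varphi_R}\big(R^{-a}+e_3\,I_\mu\pi\big)
\]
has Lipschitz constant at most $1/2$. Its fixed point satisfies $\|\pi\|_\infty\le4R^{-\sigma}$. The function $g=I_\mu\pi$ is $C^2$, the pair $(g,\pi)$ solves \eqref{eq:gpi}, and $\|g\|_\infty\le4R^{-\sigma}/(\gamma a)$.

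For large $R$ it follows that $R^{-a}+e_3g>0$, hence $\pi>0$ and $0<g\le\kappa^{-\sigma}$. So $v$ is a classical solution, and $0<v\le|V|$ by Proposition \ref{prop:bounds}(a). Polynomial growth and \eqref{eq:trans} follow from Theorem \ref{thm:ABG}(a),(c). Finally, under $c=Rk$ we have $k_t=k_0e^{-Rt}K_t$ and $h_t\ge h_0H_t$, so
\[
\E\big[e^{-\theta t}\ell(c_t,h_t)\big]\ge a^{-1}R^{-a}M(k_0,h_0)\,e^{(aR-\sigma\kappa)t}.
\]
This is not integrable on $[0,\infty)$ once $aR\ge\sigma\kappa$.
\end{proof}

\appendix
\section{Proof of Lemmas \ref{lem:lyap}, \ref{lem:perron} and \ref{lem:alg}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:lyap}]
Fix $\delta>0$ and $\epsilon\in(0,R]$ such that
\[
\max\{\Psi(-i,j),\Psi(j-i,0)\}+(i+\rho j)\epsilon\le\theta-2\delta .
\]
Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $(0,1]$ and to $1$ on $[2,\infty)$. Put $U_0=\chi(h/k)k^{-i}h^j$. By homogeneity, $U_0+|\cL^cU_0|\le Ck^{j-i}$ on $\{k\le h\le2k\}$, uniformly in $c\le Rk$. On $\{h\ge2k\}$ we can use \eqref{eq:mono} and $c/h\le c/k$. Thus there is $C_1>0$ such that, for $c\le\epsilon k$,
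\[
\cL^cU_0\le-2\delta U_0+C_1k^{j-i},\qquad\cL^ck^{j-i}\le-2\delta k^{j-i}\qquad\text{on }\Rpp .
\]
The function $U_{i,j}=U_0+(C_1/\delta)k^{j-i}$ is comparable to $k^{-i}h^j+k^{j-i}$ and satisfies $\cL^cU_{i,j}\le-\delta U_{i,j}$. For $c\le Rk$, the same computations give $\cL^cU_{i,j}\le CU_{i,j}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:perron}]
The argument is standard, and the theorem numbers below refer to \cite{GT}. In the variable $\xi=(\log k,\log h)$, equation \eqref{eq:hjb} reads
\[
\Delta_\beta v-\theta v+\mathcal H(\xi,\nabla v)=0,\qquad\Delta_\beta=\tfrac12\beta_1^2\partial_{11}+\tfrac12\beta_2^2\partial_{22}.
\]
The function $\mathcal H$ is locally Lipschitz. Because of the cap, it is also globally Lipschitz in the gradient, uniformly for $\xi$ in bounded sets. Hence
\begin{equation}\label{eq:lin}
\mathcal H(\xi,\nabla v)=\mathcal H(\xi,0)+g_v(\xi)\cdot\nabla v,
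\end{equation}
where $g_v$ is measurable and locally bounded, uniformly in $v$.

Let $\mathcal D_n$ be the disc of radius $n$ centered at the origin. To $\psi\in C^1(\overline{\mathcal D}_n)$ associate the solution $v\in W^{2,4}(\mathcal D_n)$ of $\Delta_\beta v-\theta v=-\mathcal H(\xi,\nabla\psi)$ with boundary values $\underline v$ (Theorem 9.15). This defines a continuous compact map $\mathcal T$ of $C^1(\overline{\mathcal D}_n)$ into itself. By \eqref{eq:lin}, any solution of $v=\tau\mathcal Tv$ with $\tau\in[0,1]$ satisfies a linear equation with uniformly bounded coefficients and data. The maximum principle and the global $W^{2,4}$ estimate (Theorems 9.1 and 9.13) bound all these solutions in $C^1(\overline{\mathcal D}_n)$. The Leray--Schauder theorem (Theorem 11.3) then gives a fixed point $v_n$, which is $C^2$ in $\mathcal D_n$ by interior regularity (Theorem 9.19).

At an interior maximum of $\underline v-v_n$ the two gradients agree, so the equation gives $\theta(\underline v-v_n)\le0$. The same argument applies to $v_n-\overline v$. Hence $\underline v\le v_n\le\overline v$ on $\mathcal D_n$. By \eqref{eq:lin} and the interior $W^{2,4}$ and Schauder estimates, the sequence $(v_n)$ is locally bounded in $C^{2,1/2}$. A subsequence converges in $C^2_{\rm loc}$ to the required solution.
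\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:alg}]
(a) We have $\dot y=-y$, $\dot s=-s\bs$, $\dot\zeta=\Lambda\zeta$ and $\dot w=(s-\Lambda)w$. Therefore
\[
\dot\Lambda=-s\bs(1+\zeta)+s\zeta\Lambda+d\,s\bs+(s-\Lambda)w .
\]
Put $X_1=y(\Lambda-1)$, $X_2=s(\Lambda-\bs+w)$ and
\[
\varpi=s\zeta-\bs-w+\frac{sw}\Lambda .
\]
Using $\gamma a+d=a$ and $\zeta w=d\,\bs$, we compute
\begin{align*}
\dot\Lambda-\varpi\Lambda&=\bs\,(\Lambda-s-s\zeta+d\,s)=\bs\,(a+w),\\[1mm]
\dot X_1-\varpi X_1&=y\big[\bs(a+w)+\varpi-\Lambda+1\big]
=-y\Big[\gamma as+sw+w\Big(1-\frac s\Lambda\Big)\Big],\\[1mm]
\dot X_2-\varpi X_2&=s\big[\bs(a+w-\Lambda-s)+(s-\Lambda)w+(\varpi+\bs)(\bs-w)\big]\\
&=-s\Big[2s\bs+w(\Lambda-s-w)+w\bs\Big(1-\frac s\Lambda\Big)+\frac{sw^2}\Lambda\Big].
\end{align*}
Since $w\ge0$ and $\Lambda>s+w$, the first expression is positive and the other two are negative. By \eqref{eq:S},
\[
S_r=\sigma(r-\kappa)\Lambda+\sigma\gamma rX_1+\gamma abX_2 .
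\]
So for $r\le\kappa$ we have $\dot S_r-\varpi S_r<0$ everywhere, which proves (a).

(b) We drop the subscript $r$. Since $r>\kappa$, we have $D>0$. Hence $N>0$ at $x_0$ and $x_1$. On the set $\{N>0\}$ put $\bar\zeta=N/D$ and
\[
\Pi=N\,S(x,\bar\zeta)=sN(N+D)+\gamma a\,ND+d\,\bs\,D(N+D)+ND'-N'D .
\]
Regard the right-hand side as a function of $\tau=\bs\in(0,1]$, which increases with $x$. Write $\vartheta=\gamma ab$ and $r_1=\sigma\gamma r$. For some constants $n_1,n_2$,
\begin{gather*}
N=n_1-\vartheta d\,\tau,\qquad D=\frac{r_1}\tau+n_2-\vartheta\tau,\\
N'=-\vartheta d\,\tau(1-\tau),\qquad D'=-r_1\frac{1-\tau}\tau-\vartheta\tau(1-\tau).
\end{gather*}
Here $n_1\ge N(x_0)>0$. It follows that $P(\tau)=\tau\Pi$ is a polynomial of degree at most four. Its coefficient of $\tau^4$ is
\[
-\vartheta^2d(1+d)+\vartheta^2d(1+d)-\vartheta^2d+\vartheta^2d=0,
\]
so the degree is in fact at most three. Moreover, $P(0)=\gamma a\,n_1r_1+d\,r_1^2>0$.

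Let $\tau_*=\sup\{\tau\le1:N>0\}$, and note that $D>0$ on all of $(0,1]$. If $N$ vanishes at $\tau_*$, then $d>0$ and $\Pi=d\,\tau_*D^2-N'D>0$ there. Otherwise $\tau_*=1$ and $N>0$ at that point, where $\Pi=\gamma aND+d\,D(N+D)>0$. Thus $P$ is positive at both ends of $[0,\tau_*]$. Its roots in $(0,\tau_*)$, counted with multiplicity, are then even in number, so there are at most two.

The points $x_0<x_1$ provide two distinct roots. Both are therefore simple, and $P$ has negative derivative at the first. Equivalently, $x\mapsto S(x,\bar\zeta(x))$ has negative derivative at $x_0$. By \eqref{eq:S}, $S(x,\bar\zeta)=D\,(\Lambda-\bar\zeta'/\bar\zeta)$, so $\bar\zeta'=\bar\zeta\Lambda$ at $x_0$. The derivative in question thus equals $\dot S(x_0,\zeta_0)$, which proves (b).

(c) If $a\ge1$, then $\Lambda>s+a\bs\ge1$. All three terms on the right-hand side of \eqref{eq:S} are then positive.
\end{proof}

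\end{document}
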